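# Sharp Welfare Bounds for Linear Pricing without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Milgrom and Watt showed that separate linear prices for buyers and sellers can support approximately efficient trade in non-convex markets, with no rationing and no deficit. We determine how much surplus such prices must give up in the worst case. Consider quasilinear economies with $L$ goods, non-convexities of size at most $\Delta$, a choke price $M$ and efficient volume at most $Q=nL\Delta$, where $n$ is a positive integer. Let $K=L\Delta M$. If the gains from trade are at least $\gamma MQ$ for a fixed $\gamma\in(0,1)$, the worst-case deadweight loss converges to exactly $K(1+\ln(1/\gamma))$ as $n$ grows. With no lower bound on the gains from trade, it is within $0.43K$ of $K(1+\ln n)$ for every $n$. One per-unit fee, common to all goods, achieves both guarantees. A percentage markup matches the leading term $K\ln n$ when unit costs have any positive lower bound, but its loss can diverge along sequences in which the fee's loss stays bounded.

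**Keywords:** Approximate efficiency, Budget balance, Cost sharing, Market design, Non-convexity, Prices

**JEL Codes:** C62, D44, D47, D50, D61

## 1 Introduction

When production is lumpy, a market operator who lets every participant choose freely at posted prices may have to buy more than it sells. Milgrom and Watt (2021, 2025) propose to pay for the unsold output by charging buyers a percentage markup over the sellers' prices. Theorem 2 of their 2021 draft, whose numbering we use throughout, states that the resulting deadweight loss is $O(1)$ along sequences of economies with bounded non-convexities, well-behaved prices and gains from trade proportional to market size.

A designer would want to know three further things. How large is the constant, particularly when there are many goods? What happens when many agents trade on thin margins? And could a different pricing rule do better? We answer these questions with matching upper and lower bounds.

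We assume quasilinear preferences, non-convexities of size at most $\Delta$, and a *choke price* $M$ at which the demand for any good vanishes. The natural unit of loss is $K=L\Delta M$, the value at the choke price of one lump of each of the $L$ goods. Let $\mathcal S^*$ be the efficient surplus and let $Q$ bound the efficient volume of trade. Theorem 1 shows that some linear prices, together with a single per-unit fee, support a feasible allocation without rationing or deficit whose surplus $\mathcal S$ satisfies

$$\mathcal S^*-\mathcal S\;\le\;K\left(1+\ln^+\frac{MQ}{\mathcal S+K}\right).$$

This holds in every finite economy satisfying the assumptions. It requires no limit economy and no lower bound on prices.

Theorem 2 shows that the inequality is sharp, even against a designer who knows the economy and chooses buyer and seller prices separately for each good. If $\mathcal S^*\ge\gamma MQ$ for a fixed $\gamma\in(0,1)$, the worst-case loss converges to exactly $K(1+\ln(1/\gamma))$ as $Q$ grows. If $\mathcal S^*$ is unrestricted and $Q=nL\Delta$, the worst-case loss lies between $KH_n$ and $K(1+\ln n)$, where $H_n$ is the $n$th harmonic number.

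Theorem 3 shows that the leading term $K\ln n$ does not depend on linear pricing. Given voluntary participation and no deficit, it persists under rationing and anonymous nonlinear prices. It also persists under every Bayesian incentive-compatible mechanism.

Theorem 4 returns to percentage markups. If unit costs have any positive lower bound, however small, some markup loses at most $K(3+\ln(1+n))$. The Milgrom–Watt price format is therefore worst-case optimal to first order when gains from trade are unrestricted. Unlike the fee, however, it need not benefit from growing gains from trade. We give a two-good sequence satisfying Assumptions 1–4 of the 2021 draft in which every markup loses $\Omega(\ln n)$, while the fee loses $O(1)$. So the draft's Theorem 2 needs a further hypothesis.

### 1.1 An example

There is one good. Four buyers each want exactly one unit and value it at 1. A fifth buyer wants a tiny quantity and has a slightly higher value per unit. Four sellers can each make exactly one unit, at costs just above $0$, $1/2$, $2/3$ and $3/4$. Matching the four large buyers with the sellers yields a surplus of about $1+\frac12+\frac13+\frac14$.

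Any price that attracts a large buyer also attracts the small one. If nobody is rationed, $k$ active sellers can therefore serve at most $k-1$ large buyers. Table 1 shows the consequence.

| Active sellers $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Seller price must exceed | 0 | 1/2 | 2/3 | 3/4 |
| Payments to sellers exceed | 0 | 1 | 2 | 3 |
| Revenue from large buyers is at most | 0 | 1 | 2 | 3 |

*Table 1: The budget at each level of production*

If the fifth order is small enough, every positive level of production runs a deficit, and all gains from trade are lost. The unsold unit acts as a fixed cost, and the supply curve is shaped so that no spread between the two prices quite recovers it. With $n$ sellers and $n$ large buyers, the loss approaches $H_n$. Theorem 1 implies that, under our assumptions, complementarities and joint production among $L$ goods can do little more harm than $L$ separate copies of this market.

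### 1.2 Related literature

The closest work is Milgrom and Watt (2021, 2025). We take from them the plan of convexifying the economy, having the operator buy a reserve, rounding, and raising a price wedge until the budget balances. Their rounding builds on Starr (1969). The draft sets aside at least $r\sqrt L$ units of every good, where $r$ is the inner radius of the non-convexities, so its bound on the value of unsold output grows at least as $L^{3/2}$ for given $r$ and price level. It proves no lower bound. Ahunbay, Bichler, Dobos and Knörr (2023) implement the mechanism for electricity markets and observe that the reserve can make the allocation problem infeasible. Our operator stops bidding for the reserve at the choke price, which avoids that difficulty.

Harmonic losses are familiar from cost sharing (Moulin and Shenker, 2001; Roughgarden and Sundararajan, 2009). Dobzinski, Mehta, Roughgarden and Sundararajan (2018) and Fu, Lucier, Sivan and Syrgkanis (2013) prove logarithmic lower bounds for truthful and Bayesian cost recovery. Our Theorems 2(a) and 3 adapt the equal-revenue examples of this literature, with unsold output in the role of the public good. Sweeping a uniform price to compare revenue with surplus is also an established idea (Balcan, Blum and Mansour, 2008). Our contributions are the upper bounds for general non-convex preferences and technologies, the exact constant in Theorem 2(b), and the separation between fees and markups.

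We claim no novelty for the rounding methods. One is the iterative method of Beck and Fiala (1981); Nguyen, Peivandi and Vohra (2016) and Nguyen and Vohra (2024) obtain related good-by-good bounds on excess demand. The other combines the argument of Lovász, Spencer and Vesztergombi (1986) with the proof of the Komlós conjecture by Guo, Fang and Lu (2026). We use the second only in Corollary 1.

Other approaches relax different requirements. Bichler, Fux and Goeree (2018) maximize surplus under linear prices while permitting rationing. Duguet, Harks, Schmidt and Schwarz (2025) minimize agents' regret at a single price vector, and Hübner (2026) studies the duality gap in random, partially convex markets.

### 1.3 Notation

For $x\in\mathbb R^L$, we write $|x|=\sum_\ell|x_\ell|$ and let $x^+$ be the coordinatewise positive part. The vector of ones is $\mathbf 1$, the unit vectors are $e_\ell$, and $\operatorname{co}$ denotes the convex hull. We set $\ln^+s=\max\{\ln s,0\}$ and $H_n=\sum_{j=1}^n1/j$.

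## 2 Model and preliminaries

### 2.1 Model

An **economy** has $L$ goods, money, a finite set $N$ of buyers and a finite set $F$ of sellers. Buyer $i$ has a continuous valuation $u_i$ on a compact set $X_i\subseteq\mathbb R^L_+$. Seller $f$ has a continuous cost function $c_f\ge0$ on a compact set $Y_f\subseteq\mathbb R^L_+$. Each set contains $0$, with $u_i(0)=c_f(0)=0$, and payoffs are quasilinear. Let

$$\hat u_i(q)=\max_{x_i\in X_i}\{u_i(x_i)-q\cdot x_i\},\qquad \hat\pi_f(p)=\max_{y_f\in Y_f}\{p\cdot y_f-c_f(y_f)\},$$

and let $D_i(q)$ and $S_f(p)$ be the sets of maximizers.

For an allocation $\omega=((x_i),(y_f))$, write $x=\sum_ix_i$ and $y=\sum_fy_f$. The allocation is **feasible** if $x\le y$. Its **volume** is $|x|$ and its **surplus** is $\mathcal S(\omega)=\sum_iu_i(x_i)-\sum_fc_f(y_f)$. The largest feasible surplus is $\mathcal S^*$, and the **deadweight loss** of $\omega$ is $\mathcal S^*-\mathcal S(\omega)$. Throughout, $Q>0$ is an upper bound on the volume of some efficient allocation.

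**Definition 2.1.** A **two-price equilibrium** consists of $p,q\in\mathbb R^L_+$ and a feasible allocation such that $x_i\in D_i(q)$ for all $i$, $y_f\in S_f(p)$ for all $f$, and $q\cdot x\ge p\cdot y$. It is a **fee equilibrium** if $q=p+\tau\mathbf 1$ for some $\tau\ge0$. It is a **markup equilibrium** if $q=(1+\alpha)p$ for some $\alpha\ge0$.

Every outcome of the Milgrom–Watt $\alpha^*$-price mechanism is a markup equilibrium. In place of their assumption on prices, we use the following condition.

**Assumption 1 (Choke price).** *There is $M>0$ such that, for all $q\in\mathbb R^L_+$, all buyers $i$ and all $x_i\in D_i(q)$, if $q_\ell\ge M$ then $x_{i\ell}=0$.*

This holds if a buyer can always delete a good from her bundle and lose less than $M$ per unit deleted. For all-or-nothing orders of a single good, any $M$ above the highest unit value will do. Assumption 1 gives $D_i(M\mathbf 1)=\{0\}$, and hence

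$$u_i(x_i)\le M|x_i|\quad\text{for all }x_i\in X_i.\tag{1}$$

### 2.2 Measures of non-convexity and rounding

**Assumption 2 (Non-convexities of size at most $\Delta$).** *There is $\Delta>0$ with the following property. If $E$ is any agent's demand or supply set at some nonnegative prices, then each point of $\operatorname{co}(E)$ lies in the convex hull of a finite $P\subseteq E$ with $|(a-b)^+|\le\Delta$ for all $a,b\in P$.*

Convex agents of any size satisfy this condition, as does any agent whose bundles contain at most $\Delta$ units in total. We say that the economy has **inner radius at most $r$** if each $P$ can instead be chosen inside a Euclidean ball of radius $r$.

**Definition 2.2.** A number $R>0$ is a **sufficient reserve** if, for all $p,q\in\mathbb R^L_+$ and all $x_i\in\operatorname{co}D_i(q)$ and $y_f\in\operatorname{co}S_f(p)$, there are $x_i'\in D_i(q)$ and $y_f'\in S_f(p)$ with

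$$x'-y'\le x-y+R\mathbf 1\qquad\text{and}\qquad q\cdot x'-p\cdot y'\ge q\cdot x-p\cdot y.$$

The second inequality says that rounding costs the operator nothing, which we need in order to obtain exact constants. The following is proved in Appendix A.

**Proposition 1.** *(a) Under Assumption 2, $\Delta$ is a sufficient reserve. (b) If the inner radius is at most $r>0$, then $16r$ is a sufficient reserve.*

## 3 Reserves and pseudoequilibria

Suppose that Assumption 1 holds. Fix a sufficient reserve $R$ and let $K=LRM$. We add the operator to the economy as a buyer who values up to $R$ units of each good at $M$ per unit.

A **plan** assigns each agent a finitely supported lottery over its bundles and assigns the operator some $z\in[0,R]^L$, subject to $x+z\le y$. Here $x$ and $y$ are expected total consumption and production. Let $U$ and $C$ be the expected total value and cost of the real agents, and put

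$$Z=M|z|\le K,\qquad v=|x|+|z|.$$

**Definition 3.1.** Let $\tau\in[0,M]$ and $\alpha\ge0$. A **pseudoequilibrium** at $(\tau,\alpha)$ is a plan with prices $p\ge0$ and $q=(1+\alpha)p+\tau\mathbf 1\le M\mathbf 1$ such that:

1. the lotteries are supported on the sets $D_i(q)$ and $S_f(p)$;
2. $z_\ell=R$ whenever $q_\ell<M$;
3. $p\cdot y=p\cdot(x+z)$.

It is **solvent** if $q\cdot x\ge p\cdot y$, or equivalently if $\tau|x|+\alpha\,p\cdot x\ge p\cdot z$.

In a pseudoequilibrium, $U=\sum_i\hat u_i(q)+q\cdot x$ and $C=p\cdot y-\sum_f\hat\pi_f(p)$, so only the means of the lotteries matter. The correspondences $\operatorname{co}D_i$ and $\operatorname{co}S_f$ are bounded and have closed graphs, by continuity and Carathéodory's theorem. Pseudoequilibria, described by prices and means, therefore form a compact set as $(\tau,\alpha)$ ranges over a compact set. The same is true of solvent pseudoequilibria.

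**Lemma 1.** *A pseudoequilibrium exists at every $(\tau,\alpha)$, and every pseudoequilibrium attains*

$$W(\tau,\alpha)=\max_{\text{plans}}\ \{U+Z-(1+\alpha)C-\tau v\}.$$

*Proof.* If $\tau=M$, take $p=0$ and no trade. Otherwise, minimize the convex function

$$\sum_i\hat u_i\big((1+\alpha)p+\tau\mathbf 1\big)+(1+\alpha)\Big(\sum_f\hat\pi_f(p)-R\,\mathbf 1\cdot p\Big)$$

over the box $0\le p_\ell\le(M-\tau)/(1+\alpha)$. Its subgradients are the vectors $(1+\alpha)(y-x-R\mathbf 1)$ with $x_i\in\operatorname{co}D_i(q)$ and $y_f\in\operatorname{co}S_f(p)$. At a minimizer, some such selection satisfies

$$y_\ell-x_\ell\ge R\ \text{ if }q_\ell<M,\qquad y_\ell-x_\ell\le R\ \text{ if }p_\ell>0.$$

If $q_\ell<M$, set $z_\ell=R$. If $q_\ell=M$, then $x_\ell=0$ and $p_\ell>0$, so we may set $z_\ell=y_\ell\in[0,R]$. This gives a pseudoequilibrium.

Now take the prices of any pseudoequilibrium. For any plan, marked with primes, we have $p\cdot(y'-x'-z')\ge0$. Its objective value is therefore at most

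$$(U'-q\cdot x')+(M\mathbf 1-q)\cdot z'+(1+\alpha)(p\cdot y'-C').$$

The pseudoequilibrium maximizes each of these terms, by conditions 1 and 2. Its own objective value equals their sum, by condition 3. ∎

It follows that $W$ is convex and Lipschitz, and that $(-v,-C)$ at any pseudoequilibrium is a subgradient of $W$. For any selection of pseudoequilibria, $v$ is thus nonincreasing in $\tau$ and $C$ is nonincreasing in $\alpha$. Integrating them gives the decline of $W$ in the respective parameter, as in Milgrom and Segal (2002).

**Lemma 2.** *The prices of a solvent pseudoequilibrium support a two-price equilibrium with surplus at least $U-C$. Moreover, $U-C\ge0$.*

*Proof.* Round as in Definition 2.2 to obtain an allocation $\omega'$. If $q_\ell<M$, then $x'_\ell-y'_\ell\le R-z_\ell=0$. If $q_\ell=M$, then $x'_\ell=0$. So $\omega'$ is feasible, and it has no deficit. Finally,

$$\mathcal S(\omega')=\sum_i\hat u_i(q)+\sum_f\hat\pi_f(p)+(q\cdot x'-p\cdot y')\ \ge\ \sum_i\hat u_i(q)+\sum_f\hat\pi_f(p)+(q\cdot x-p\cdot y).$$

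The right side equals $U-C$, and its three terms are nonnegative. ∎

## 4 An upper bound: the fee mechanism

In this section $\alpha=0$, and we omit it from the notation. The idea is to raise the fee until the reserve is paid for. A small increase in the fee lowers $W$ in proportion to volume. But as long as a fee of $s$ fails to cover the reserve, volume must be below $K/s$. Integrating this bound produces the logarithm, however the individual prices move along the way.

**Definition 4.1 (Fee mechanism).** Let $\tau^*$ be the smallest $\tau\in[0,M]$ at which there is a solvent pseudoequilibrium. Round one such pseudoequilibrium using Lemma 2.

The minimum exists by compactness, since no trade is solvent at $\tau=M$.

**Theorem 1.** *Suppose that Assumption 1 holds and that $R$ is a sufficient reserve, and let $K=LRM$. The fee mechanism yields a fee equilibrium whose surplus $\mathcal S$ satisfies*

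$$\mathcal S^*-\mathcal S\ \le\ K\left(1+\ln^+\frac{MQ}{\mathcal S+K}\right)\ \le\ K\left(1+\ln^+\frac{Q}{LR}\right).\tag{2}$$

*Proof.* An efficient allocation together with $z=0$ is a plan, so

$$W(s)\ge\mathcal S^*-sQ\quad\text{for all }s\in[0,M].\tag{3}$$

For $s<\tau^*$, every pseudoequilibrium is insolvent, so $s|x|<p\cdot z\le(M-s)|z|$. Hence

$$s\,v(s)<M|z|\le K.\tag{4}$$

Apply (3) at $s_0=\min\{\tau^*,K/Q\}$, and use (4) in $W(s_0)-W(\tau^*)=\int_{s_0}^{\tau^*}v(s)\,ds$. This gives

$$W(\tau^*)\ \ge\ \mathcal S^*-\int_0^{\tau^*}\min\{Q,K/s\}\,ds.\tag{5}$$

Now consider the solvent pseudoequilibrium at $\tau^*$. Let $\sigma=U-C\ge0$ and $a=(\sigma+K)/M$. By (1), $Mv\ge\sigma+Z$. Since $\tau^*\le M$ and $Z\le K$,

$$\sigma-W(\tau^*)=\tau^*v-Z\ \ge\ \frac{\tau^*}{M}\sigma-\Big(1-\frac{\tau^*}{M}\Big)Z\ \ge\ \tau^*a-K.$$

Combining this with (5),

$$\mathcal S^*-\sigma\ \le\ K+\int_0^\infty\big(\min\{Q,K/s\}-a\big)^+ds.$$

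The integral is zero if $a\ge Q$. Otherwise, integrating over horizontal slices shows that it equals $\int_a^Q(K/w)\,dw=K\ln(Q/a)$. Thus

$$\mathcal S^*\le\sigma+K+K\ln^+\frac{MQ}{\sigma+K}.$$

The right side is nondecreasing in $\sigma\ge0$, and $\mathcal S\ge\sigma$ by Lemma 2. This proves the first inequality in (2). The second follows from $\mathcal S\ge0$. ∎

*Remark.* The exact value of $\tau^*$ is not needed. Start at $\min\{M,K/Q\}$ and repeatedly multiply the fee by $1+\eta$, capping it at $M$. Stop when the computed pseudoequilibrium is solvent. Because $v$ is nonincreasing, $v(s)\le\min\{Q,(1+\eta)K/s\}$ between the first and last fees tried. The proof then gives the first inequality in (2) with $(1+\eta)K$ in place of $K$. This takes at most $2+\ln^+(MQ/K)/\ln(1+\eta)$ convex programs.

## 5 Lower bounds

### 5.1 Two-price equilibria

Fix $L$, $M$ and $\Delta$, and let $K=L\Delta M$. For an integer $n\ge1$, put $Q=nL\Delta$. Let $\mathfrak E(n,\gamma)$ be the class of $L$-good economies that satisfy Assumptions 1 and 2, have an efficient allocation of volume at most $Q$, and have $\mathcal S^*\ge\gamma MQ$. Define the **worst-case loss**

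$$\Lambda(n,\gamma)=\sup_{\mathfrak E(n,\gamma)}\ \inf_{\text{two-price equilibria}}\ \big(\mathcal S^*-\mathcal S(\omega)\big).$$

**Theorem 2.** *For every number of goods $L$:*

*(a) for every $n\ge1$, $\;KH_n\le\Lambda(n,0)\le K(1+\ln n)$;*

*(b) for every $\gamma\in(0,1)$, $\;\displaystyle\lim_{n\to\infty}\Lambda(n,\gamma)=K\Big(1+\ln\frac1\gamma\Big)$.*

*Both statements remain true if the infimum is taken over fee equilibria only.*

The bounds in (a) coincide at $n=1$ and always differ by less than $0.43K$, because $H_n-\ln n$ exceeds Euler's constant.

The proof is in Appendix B.1. Part (a) uses $L$ copies of the example in Section 1.1. Part (b) needs a different construction, because large gains from trade allow the designer to raise revenue on one good and subsidize the others. We therefore put almost all the volume in one good. Each remaining good necessarily runs a deficit, but generates too much surplus to be shut down. The main good must then finance all $L$ unsold lumps.

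Theorem 2 also settles the dependence on the number of goods when non-convexity is measured by the inner radius. It is linear, rather than of order $L^{3/2}$.

**Corollary 1.** *Fix $\gamma\in(0,1)$ and $r>0$. Consider economies with choke price $M$, inner radius at most $r$, efficient volume at most $Q=2nLr$ and $\mathcal S^*\ge\gamma MQ$. As $n\to\infty$, the lower and upper limits of their worst-case loss lie between $2$ and $16$ times $LrM(1+\ln(1/\gamma))$.*

*Proof.* The examples for Theorem 2(b) have inner radius at most $\Delta/2$, so take $\Delta=2r$. For the upper bound, repeat the first paragraph of Appendix B.1 with $R=16r$. ∎

### 5.2 Alternative mechanisms

We now allow arbitrary payments and arbitrary rationing. An outcome has **equal pay** if any two sellers who produce the same bundle receive the same payment. This covers the maximum surplus anonymous pricing mechanism of Bichler et al. (2018) and all anonymous nonlinear tariffs. It even permits perfect price discrimination among buyers. Personalized payments to sellers escape this condition, but when costs are private they must respect incentives.

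**Theorem 3.**

*(a) For every $n\ge2$ and $\eta>0$, there is an economy in $\mathfrak E(n,0)$ in which every feasible, individually rational outcome with equal pay and no deficit loses at least $K(H_n-1)-\eta$.*

*(b) For all sufficiently large $n$, there is a distribution over $\mathfrak E(n,0)$, with known buyers and independent private seller costs, that has the following property. Every feasible, Bayesian incentive-compatible, interim individually rational mechanism with no expected deficit has expected loss at least $K(\ln n-3\ln\ln n-4)$.*

The proof is in Appendix B.2. Part (b) allows randomization and knowledge of the distribution. It is a lower bound only: the fee mechanism rations nobody, but we do not claim that it is exactly incentive-compatible.

## 6 Percentage markups

**Theorem 4.**

*(a) Suppose that Assumption 1 holds and that $R$ is a sufficient reserve, and let $K=LRM$. Suppose also that, for some $\underline c>0$, $c_f(y_f)\ge\underline c\,|y_f|$ for all sellers and bundles. Then some markup equilibrium has deadweight loss at most*

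$$K\left(3+\ln\Big(1+\frac{Q}{LR}\Big)\right).$$

*(b) There is a sequence of two-good economies with $4n+1$ buyers and $3n$ sellers in which every markup equilibrium loses at least $H_n/4-1$, while the fee mechanism loses $O(1)$. The sequence satisfies our Assumptions 1 and 2 with fixed $M$ and $\Delta$, and it satisfies Assumptions 1–4 of Milgrom and Watt (2021).*

The proof is in Appendices B.3 and B.4. The constant $\underline c$ does not enter the bound in (a). It serves only to ensure that a finite markup can shut the market down.

In part (b), nearly all the gains from trade come from a good that is abundant and almost free to produce. A small per-unit fee on that good raises ample revenue. A percentage of its price raises almost nothing unless the percentage is large enough to close the other market.

The step of the draft's proof that fails in this example is in its Lemma 1, which takes total production cost to grow linearly with the market. The draft also offers an alternative to its Assumption 4 that includes a uniform lower bound on unit costs. Our example does not satisfy that alternative, and we make no claim about the hypotheses of the published version.

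## A Rounding: proof of Proposition 1

Index all agents by $j$ and negate the sellers' bundles, which preserves both measures of non-convexity. Agent $j$'s bundle is then $\sum_{a\in P_j}\lambda_{ja}a$, where $\lambda_j$ is a probability vector on a finite set $P_j$ as in Section 2.2. Excess demand $d(\lambda)=\sum_{j,a}\lambda_{ja}a$ and the operator's net revenue $B(\lambda)$ are both linear in $\lambda$. Let $d^0$ be the initial excess demand. We must make $\lambda$ integral with $d\le d^0+R\mathbf 1$ and without lowering $B$.

**Part (a).** Maintain a set $J$ of goods, initially all of them, such that $d_\ell(\lambda)=d^0_\ell$ for $\ell\in J$.

At each step, consider the polytope of weights that satisfy these equalities and vanish outside the current supports. Move to a vertex that maximizes $B$. There is one equality for each agent and one for each good in $J$. The new support sizes $k_j$ therefore satisfy $\sum_j(k_j-1)\le|J|$. If $J$ is empty, $\lambda$ is integral and we stop.

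Otherwise, define

$$g_\ell=\sum_j\Big(\max_{a\in\operatorname{supp}\lambda_j}a_\ell-\sum_b\lambda_{jb}b_\ell\Big)\ge0.$$

With $a$ and $b$ ranging over the support of $\lambda_j$,

$$\sum_\ell g_\ell\le\sum_j\sum_b\lambda_{jb}\sum_{a\ne b}|(a-b)^+|\le\Delta\sum_j(k_j-1)\le\Delta|J|.$$

So some $\ell\in J$ has $g_\ell\le\Delta$. Remove it from $J$ and repeat. Supports only shrink, so $d_\ell$ never subsequently exceeds $d_\ell^0+g_\ell\le d^0_\ell+\Delta$. The process ends after $L$ removals, and $B$ never falls.

**Part (b).** Theorem 1.1 of Guo, Fang and Lu (2026) states that any finite family of vectors of Euclidean norm at most one has a signed sum whose coordinates are all smaller than $\kappa=3\sqrt{2\pi}$ in absolute value.

Suppose first that all weights are multiples of $2^{-k}$, where $k\ge1$. Each agent has an even number of points whose weights are odd multiples of $2^{-k}$. Pair these points. The difference within each pair has norm at most $2r$. Sign all the differences using the cited theorem, and shift weight $2^{-k}$ within each pair in the direction of its sign. By reversing all signs if necessary, we ensure that $B$ does not fall.

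Each coordinate of $d$ moves by at most $2\kappa r2^{-k}$, and all weights become multiples of $2^{-(k-1)}$. Iterating gives integral weights with total movement at most $2\kappa r<16r$.

For general weights, approximate by dyadic ones. There are finitely many integral outcomes, so one occurs infinitely often, and it satisfies the required inequalities in the limit. ∎

## B Proofs omitted from the main text

Changing the units of money and quantity leaves $n$, $\gamma$ and the ratio of the loss to $K$ unchanged. In constructing lower bounds, we may therefore choose any convenient $M$ and $\Delta$.

### B.1 Proof of Theorem 2

**Upper bounds.** Apply Theorem 1 with $R=\Delta$. Part (a) is immediate. For part (b), the second bound in (2) gives

$$\frac{\mathcal S+K}{MQ}\ \ge\ \gamma-\frac{K}{MQ}\ln^+\frac{MQ}{K}\ \longrightarrow\ \gamma.$$

The first bound in (2) then gives an upper limit of at most $K(1+\ln(1/\gamma))$.

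**Ladders.** Fix $\varepsilon\in(0,1/2)$. A **ladder** with margins $1\ge w_1\ge\dots\ge w_h\ge0$ is a market for one good with the following all-or-nothing agents:

- $h$ sellers of one unit, where seller $j$ has cost $1-w_j$;
- $h$ buyers of one unit, each with value $1$;
- one small buyer of $\varepsilon$ units, with value $\varepsilon(1+\varepsilon)$.

An economy with one ladder per good has $\Delta=1$ and $M=1+2\varepsilon$. Matching all unit buyers and sellers in a ladder yields its **reference surplus** $\sum_jw_j$. So $\mathcal S^*$ is at least the sum of the reference surpluses.

**Lemma 3.** *Consider a ladder with $k$ active sellers in a two-price equilibrium. If $k=0$, its net revenue and surplus are zero. If $k\ge1$, its net revenue is at most $kw_k-1+2\varepsilon$ and its surplus is at most $\sum_{j\le k}w_j-1+2\varepsilon$.*

*Proof.* The case $k=0$ is clear, so let $k\ge1$. If a unit buyer is served, the buyers' price is at most $1$, so the small buyer is served too. By feasibility, at most $k-1$ unit buyers are served. Buyers' total value, and hence their total payment, is at most $k-1+2\varepsilon$. The sellers' price is at least $1-w_k$, and their total cost is at least $k-\sum_{j\le k}w_j$. ∎

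In particular, no ladder exceeds its reference surplus in a two-price equilibrium.

**Lower bound in (a).** Take $\varepsilon<1/(3n)$ and $L$ ladders with $h=n$ and $w_j=1/j-3\varepsilon$. Total capacity is $nL$, so the economy is in $\mathfrak E(n,0)$. By Lemma 3, an active ladder has net revenue at most $2\varepsilon-3k\varepsilon<0$. Every two-price equilibrium therefore has no trade, and it loses at least $L(H_n-3n\varepsilon)$. Divide by $K=L(1+2\varepsilon)$ and let $\varepsilon\to0$.

**Lower bound in (b).** Fix $\delta\in(0,1/2)$ with $\gamma'=\gamma(1+\delta)<1$. Set $\varepsilon=\delta/2$, so that $M=1+\delta$, and let $\beta=L(1-2\delta)$. Choose $h$, independent of $n$, such that

$$\delta H_h\ge L\big(1+\ln(1/\gamma)\big).$$

Each of goods $2,\dots,L$ has a *side ladder* of length $h$, with $w_j=\delta/j$. Good 1 has a *main ladder* of length $n_1=nL-(L-1)h$. With $m=\lceil\gamma'nL\rceil$, its margins are

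$$w_j=1\ \text{ for }j\le m,\qquad w_j=\beta/j\ \text{ for }j>m.$$

For large $n$ we have $L\le m<n_1$, so this is a valid ladder. Total capacity is $Q=nL$, and $\mathcal S^*\ge m\ge\gamma MQ$. The economy is therefore in $\mathfrak E(n,\gamma)$.

Take any two-price equilibrium. If some side ladder is idle, the loss is at least $\delta H_h\ge L(1+\ln(1/\gamma))$.

Suppose instead that all side ladders are active. If more than $m$ sellers were active in the main ladder, Lemma 3 would bound total net revenue by

$$(\beta-1+\delta)+(L-1)(2\delta-1)=-\delta<0.$$

So at most $m$ are active. By Lemma 3, each side ladder falls short of its reference surplus by at least $1-\delta$. The main ladder falls short by at least $1-\delta+\beta(H_{n_1}-H_m)$; this also holds if it is idle, since $m\ge1$. The loss is thus at least

$$L(1-\delta)+\beta(H_{n_1}-H_m).$$

Since $H_{n_1}-H_m\to\ln(1/\gamma')$, the two cases together give

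$$\liminf_{n\to\infty}\frac{\Lambda(n,\gamma)}{K}\ \ge\ \frac{1-\delta+(1-2\delta)\ln(1/\gamma')}{1+\delta}.$$

Let $\delta\to0$. The upper bounds used fee equilibria and the lower bounds cover all two-price equilibria, which proves the last sentence of the theorem. ∎

### B.2 Proof of Theorem 3

Let $0<\varepsilon\le1/n$. For each good, there are $n$ sellers of exactly one unit, with costs $1-w_f\in[0,1]$. There are also $n-1$ buyers, each of whom wants exactly $1+\varepsilon$ units and values them at $1$. Take $M=1$ and $\Delta=1+\varepsilon$. Every such economy is in $\mathfrak E(n,0)$.

Let $G_\ell$ be the sum of the margins $w_f$ of the sellers of good $\ell$. Serving all buyers of that good is feasible and yields surplus $G_\ell-1$. On the other hand, $k\ge1$ active sellers can serve at most $k-1$ buyers.

**Part (a).** Give the $j$th seller of each good the margin $1/j-\varepsilon$. Suppose that $k\ge1$ sellers of some good are active. Equal pay and individual rationality require payments to them of at least $k(1-1/k+\varepsilon)>k-1$. The buyers of that good pay at most $k-1$, and idle agents cannot be charged. So any production causes a deficit, and the loss is at least $L(H_n-1-n\varepsilon)$. Divide by $K=L(1+\varepsilon)$ and let $\varepsilon\to0$.

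**Part (b).** Let $\varepsilon=1/n$, $\delta=1/\ln n$, $a=(1-\delta)/n$ and $b=\delta^3$. Take $n$ large enough that $a<b$ and $\delta\le1/2$. Draw the margins independently from $[a,b]$ with $\Pr(w\ge s)=a/s$. This distribution has density $a/s^2$ on $[a,b)$ and an atom of mass $a/b$ at $b$.

We first bound revenue, following Myerson (1981). Let $y_f\in\{0,1\}$ be seller $f$'s output and $t_f$ its payment. Let $\bar y(w)$ be its interim probability of producing. Its payoff is $w_fy_f-(y_f-t_f)$. By incentive compatibility and individual rationality, its interim payoff at $w$ is at least $\int_a^w\bar y(s)\,ds$. Its expected payoff is therefore at least $\int_a^b\bar y(s)(a/s)\,ds$. Since

$$\mathbb E[w_fy_f]=\int_a^b\bar y(s)\frac as\,ds+a\,\bar y(b),$$

we obtain

$$\mathbb E[y_f-t_f]\le a\,\bar y(b)=\mathbb E\big[b\,1_{\{w_f=b\}}\,y_f\big].$$

Let $A_\ell$ be the event that good $\ell$ is produced, and let $\theta_\ell=\Pr(A_\ell)$. Let $V_\ell$ be $b$ times the number of sellers of that good with margin $b$. Then $\mathbb EV_\ell=1-\delta$ and $\operatorname{Var}V_\ell\le nab\le b$.

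The buyers of good $\ell$ receive value at most its output minus $1_{A_\ell}$, and in expectation they pay no more than their value. The budget constraint and the Cauchy–Schwarz inequality give

$$0\le\sum_\ell\mathbb E\big[(V_\ell-1)1_{A_\ell}\big]\le\sum_\ell\big(\sqrt{b\theta_\ell}-\delta\theta_\ell\big)\le\sqrt{bL\textstyle\sum_\ell\theta_\ell}-\delta\sum_\ell\theta_\ell.$$

Hence $\sum_\ell\theta_\ell\le Lb/\delta^2=L\delta$.

Next, $\mathbb EG_\ell=(1-\delta)(1+\ln(b/a))$ and $\operatorname{Var}G_\ell\le n\,\mathbb Ew^2\le2nab\le1$. For large $n$,

$$\ln n-3\ln\ln n\ \le\ \mathbb EG_\ell\ \le\ 1+\ln n.$$

The mechanism's expected surplus is therefore at most

$$\sum_\ell\mathbb E\big[(G_\ell-1)1_{A_\ell}\big]\le\sum_\ell\big(\theta_\ell\ln n+1\big)\le2L.$$

The expected efficient surplus is at least $L(\ln n-3\ln\ln n-1)$. So the expected loss is at least $L(\ln n-3\ln\ln n-3)$. Since $K=L(1+1/n)$, this is at least $K(\ln n-3\ln\ln n-4)$. ∎

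### B.3 Proof of Theorem 4(a)

Set $\tau=0$ and index pseudoequilibria by $t=1+\alpha$. For $t>M/\underline c$, all seller prices are below $\underline c$. Nothing is then produced, so the pseudoequilibrium is solvent. Let $t^*$ be the smallest $t\ge1$ with a solvent pseudoequilibrium. Select one, and let $\sigma=U(t^*)-C(t^*)$. By Lemma 2, it suffices to bound $\mathcal S^*-\sigma$.

For $t<t^*$, select a pseudoequilibrium with the largest $Z$. By compactness, $Z$ is then upper semicontinuous on $[1,t^*)$, and so measurable. For $t>t^*$, define $C(t)=C(t^*)$ and $Z(t)=Z(t^*)$. Put

$$I(a)=\int_a^\infty\big(C(t)-C(t^*)\big)\,dt.$$

By (1) and $\mathcal S^*\ge0$, some efficient allocation has production cost at most $MQ$. Hence $W(t)\ge\mathcal S^*-(t-1)MQ$. Also,

$$\sigma=W(t^*)+(t^*-1)C(t^*)-Z(t^*).$$

Let $t_0=1+K/(MQ)$. If $t^*\le t_0$, these two facts give a loss of at most $2K$. Otherwise, $W(t_0)-W(t^*)=\int_{t_0}^{t^*}C(t)\,dt$ and $C(t^*)\ge0$ give

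$$\mathcal S^*-\sigma\le K+I(t_0)+Z(t^*).\tag{6}$$

It remains to bound $I(t_0)$ independently of $t^*$, which may be arbitrarily large. Take $1<t<t'\le t^*$, and use primes for the plan at $t'$. We use three facts.

- Insolvency at $t$ gives $(t-1)\,p\cdot x<p\cdot z\le K/t$.
- Profit maximization at $t$, with $y'\ge z'$, gives $C(t)-C(t')\le p\cdot(y-y')\le p\cdot x+p\cdot(z-z')$.
- Condition 2 of Definition 3.1 gives $(M\mathbf 1-tp)\cdot(z-z')\ge0$.

Together they imply

$$C(t)-C(t')\le\frac{K}{t(t-1)}+\frac{Z(t)-Z(t')}{t}.$$

With our extension of $C$ and $Z$, this inequality holds with $t'=2t$ for all $t>1$. Integrate it over $t\ge a$, where $a>1$. The terms in $Z$ cancel outside $[a,2a]$, leaving

$$I(a)-\tfrac12I(2a)\le K\ln\frac a{a-1}+\int_a^{2a}\frac{Z(t)-Z(t^*)}{t}\,dt\le K\ln\frac a{a-1}+\big(K-Z(t^*)\big)\ln2.$$

Apply this at $a=2^kt_0$, multiply by $2^{-k}$, and sum over $k\ge0$. The left side telescopes to $I(t_0)$. The term $\ln\frac a{a-1}$ is at most $\ln2$ for $k=1$ and at most $\ln\frac43$ for $k\ge2$. Therefore

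$$I(t_0)\le K\ln\Big(1+\frac{MQ}{K}\Big)+\frac K2\ln\frac83+2\ln2\,\big(K-Z(t^*)\big).$$

Substitute this into (6). The result follows because $2\ln2>1$ and $1+\frac12\ln\frac83+2\ln2<3$. ∎

### B.4 Proof of Theorem 4(b)

To match the draft's model, all buyers share the set $X=\{0,\frac12e_1,e_1,e_2\}$ and all sellers share the set $Y=\{0,e_1,e_2\}$. Values not listed below are zero.

| Agents | Number | Values or costs |
|---|---|---|
| Type-1 buyers | $n$ | $u(e_1)=1$ |
| Small buyer | $1$ | $u(\frac12e_1)=u(e_1)=\frac35$ |
| Type-2 buyers | $n$ | $u(e_2)=1$ |
| Null buyers | $2n$ | $u=0$ |
| Type-1 sellers, $j=1,\dots,n$ | $n$ | $c(e_1)=1-\frac1{4j}$, $\;c(e_2)=2$ |
| Type-2 sellers | $2n$ | $c(e_1)=2$, $\;c(e_2)=\frac1{8n}$ |

All values and costs are nondecreasing. Our assumptions hold with $M=2$ and $\Delta=1$, and we may take $Q=3n$. Serving all buyers of types 1 and 2 gives

$$\mathcal S^*\ge n-\tfrac18+\tfrac14H_n.\tag{7}$$

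By (2), the fee mechanism loses $O(1)$.

**The draft's assumptions.**

1. *Limit economy.* The type distributions converge weakly, and $|F|/|N|\to3/4$.
2. *Bounded non-convexities.* The draft measures these on upper contour sets. Any point in the convex hull of a buyer's contour set at level $\bar u$ is a convex combination of the points $(x,u(x)-\bar u-s)$, $x\in X$, for one common $s\ge0$. These points lie in the contour set and have uniformly bounded diameter. The same argument applies to sellers.
3. *Growing gains from trade.* This follows from (7).
4. *Bounded prices.* The draft requires aggregate demand and supply to be far apart at very small and very large price vectors. If $\|p\|_2<1/3$, at least $n$ units of good 1 are demanded and none is supplied. If $\|p\|_2>3$, a good with the highest price has price above $2$. At least $n$ units of it are supplied and none is demanded. In both cases the distance is at least $n$.

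**Markup equilibria.** Suppose that some type-1 buyer receives $e_1$. Then $q_1\le1$. Since good 1 is produced, $p_1\ge3/4$, and so $1+\alpha\le4/3$. Only type-1 sellers produce good 1; let $k$ be their number.

The small buyer takes exactly half a unit, and every other purchase of good 1 is a whole unit. Revenue from good 1 is therefore at most $k-\frac12$. Payments for it are at least $k\big(1-\frac1{4k}\big)=k-\frac14$. So good 1 runs a deficit of at least $1/4$.

At most $n$ units of good 2 can be sold at a positive price. If $p_2>1/(8n)$, all $2n$ type-2 sellers produce it, and its net revenue is at most $p_2(\frac43n-2n)<0$. If $p_2\le1/(8n)$, its net revenue is at most $\frac43np_2\le\frac16$. Neither case covers the deficit.

Hence no type-1 buyer receives $e_1$ in any markup equilibrium, and the surplus is at most $n+\frac35$. By (7), the loss is at least $H_n/4-1$. ∎
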